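\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage{hyperref}

\def\be{\pmb{e}}\def\bff{\pmb{f}}\def\bg{\pmb{g}}\def\bu{\pmb{u}}\def\bv{\pmb{v}}
\def\bw{\pmb{w}}\def\bx{\pmb{x}}\def\by{\pmb{y}}\def\bz{\pmb{z}}
\def\bbC{\mathbb{C}}\def\bbD{\mathbb{D}}\def\bbF{\mathbb{F}}
\def\scrA{\mathscr{A}}\def\scrB{\mathscr{B}}\def\scrM{\mathscr{M}}\def\scrN{\mathscr{N}}
\def\cG{\mathcal{G}}\def\cI{\mathcal{I}}\def\cJ{\mathcal{J}}\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}\def\cR{\mathcal{R}}\def\cS{\mathcal{S}}
\def\wtd{\widetilde}
\def\T{\mathrm{T}}\def\HH{\mathrm{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\type}{type}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
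\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Unavoidable Breakdowns of the $Q$-Doubling Algorithm\\ with Permutation Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The $Q$-doubling algorithm of Liu, Li, Xue, Li, and Lin computes eigenspaces of a regular matrix
pencil with $m\ge1$ eigenvalues inside the unit circle and $n\ge1$ outside. It may change two
permutation matrices between steps, and its convergence theory assumes that the matrix inverted
in each step is nonsingular. We determine how badly this assumption can fail under the best choice
of the permutations. With $k=\min\{m,n\}$, the smallest attainable nullity is, in the worst case,
exactly $\lceil k/2\rceil$ if $\max\{m,n\}\ge3k$ and $\lfloor k/2\rfloor$ otherwise. In particular,
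some pencil defeats every choice if and only if $m+n\ge4$, and no gap between the eigenvalue moduli
prevents this. If the gap is measured instead in the Schatten $p$-norm, then a dimension-free gap
condition makes breakdown avoidable at every step if and only if $p\le3$. The counterexamples for
$p>3$ are real symmetric and come from pseudorandom triangle-free graphs. Finally, it is NP-complete
to decide whether some fixed pair of permutations survives two steps.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
In \cite{llxl:2026}, Liu, Li, Xue, Li, and Lin merged the two families of structure-preserving
doubling algorithms of \cite{hull:2018} into one method, the $Q$-doubling algorithm (QDA). Its input
is a regular pencil $\scrA-\lambda\scrB$ of order $N=m+n$ with $m$ eigenvalues inside the unit circle
and $n$ outside, infinite eigenvalues included. We call such a pencil {\em $(m,n)$-split}, and we
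always assume $m,n\ge1$. QDA generates pencils in the $Q$-standard form (SFQ)
\begin{equation}\label{eq:SFQ}
\scrA_i=\begin{bmatrix}E_i&0\\-X_i&I_n\end{bmatrix}Q_1,\qquad
\scrB_i=\begin{bmatrix}I_m&-Y_i\\0&F_i\end{bmatrix}Q_2,
\end{equation}
where $Q_1$ and $Q_2$ are permutation matrices. Step $i$ squares the eigenvalues, keeps $Q_1$ and
$Q_2$, and needs the inverse of one of
\begin{equation}\label{eq:W}
W_i=[-X_i,I_n]\,Q_1Q_2^{\T}\begin{bmatrix}Y_i\\I_n\end{bmatrix},\qquad
\wtd W_i=[I_m,-Y_i]\,Q_2Q_1^{\T}\begin{bmatrix}I_m\\X_i\end{bmatrix}.
\end{equation}
These two matrices have the same nullity, and the algorithm {\em breaks down\/} if it is positive.
The permutations may be changed between steps.

The classical convergence theory has two hypotheses besides the splitting: the eigenspaces must have
basis matrices of a prescribed shape, and there must be no breakdown. Permutations dispose of the
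first \cite[Theorem~3.1]{llxl:2026}. The second remains in both convergence theorems
\cite[Theorems~6.1 and~A.1]{llxl:2026}. There are $\binom Nm^2$ essentially different pairs
$(Q_1,Q_2)$, and one may hope, by analogy with Gaussian elimination, that a good pivoting rule
disposes of the second hypothesis too. But consider
\begin{equation}\label{eq:Tstar}
T_\star=\begin{bmatrix}0&1&0&1\\0&1&0&1\\1&-1&1&-1\\1&-1&1&-1\end{bmatrix},\qquad
T_\star^2=\begin{bmatrix}1&0&1&0\\1&0&1&0\\0&0&0&0\\0&0&0&0\end{bmatrix}.
\end{equation}
The pencil $I-2\lambda T_\star$ has eigenvalues $1/2,\infty,\infty,\infty$. As we will see, choosing
an SFQ for it amounts to choosing a nonzero entry of $T_\star$, and the first step succeeds only if
the same entry of $T_\star^2$ is nonzero. There is no such entry.

Our aim is to find the extent of this obstruction. Let $\delta$ be the smallest nullity of $W_0$ over
all pairs of permutations for which the SFQ exists. Let $Z_1$ and $Z_2$ be orthonormal basis matrices
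of the two eigenspaces, so that
\begin{equation}\label{eq:MN}
\scrA Z_1=\scrB Z_1\scrM,\qquad \scrA Z_2\scrN=\scrB Z_2,\qquad \rho(\scrM)<1,\quad\rho(\scrN)<1.
\end{equation}
The convergence rate in \cite{llxl:2026} is governed by $\rho(\scrM)\rho(\scrN)$. We will also use
its analogues in the Schatten norms,
$$
\eta_p=\|\scrM\|_{(p)}\|\scrN\|_{(p)},\qquad 1\le p\le\infty,
$$
which do not depend on the choice of the orthonormal bases. We prove three results.
\begin{enumerate}[(1)]
\item The maximum of $\delta$ over all $(m,n)$-split pencils is
\begin{equation}\label{eq:d}
d(m,n)=\begin{cases}
\lceil k/2\rceil,&\mbox{if $\max\{m,n\}\ge3k$},\\
\lfloor k/2\rfloor,&\mbox{otherwise},
\end{cases}\qquad k=\min\{m,n\},
\end{equation}
and it is attained with $\rho(\scrM)\rho(\scrN)=0$ (Theorem~\ref{thm:nullity}). So the smaller
matrix in \eqref{eq:W} can lose half of its rank whatever permutations are used.
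\item If $\eta_\infty\le1/4$, then $\delta\le1$. If $\eta_3\le1/4$, then breakdown is avoidable at
every step. But for each $p>3$ there are real symmetric examples with $\delta=1$ and $\eta_p$
arbitrarily small (Theorems~\ref{thm:gap} and~\ref{thm:sharp}). When $\min\{m,n\}$ is bounded, the
threshold for $\eta_\infty$ below which breakdown is always avoidable has order $N^{-1/3}$.
\item Deciding whether one fixed pair of permutations allows two consecutive steps is NP-complete
(Theorem~\ref{thm:NP}).
\end{enumerate}
These statements concern exact arithmetic, a given pencil, and permutation matrices $Q_1,Q_2$. They
do not cover general orthogonal $Q_1,Q_2$, or a change of the M\"obius transformation that produced
the pencil. Exact breakdown is of course not generic, but near-breakdown for all permutations
persists on open sets of pencils (Theorem~\ref{thm:nearby}).

Earlier work either excludes breakdown or circumvents it. It is excluded for several classes of
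Riccati equations by definiteness or sign conditions \cite{hull:2018}. Guo, Chu, and Lin
\cite{gucl:2019} gave two remedies for the Bethe--Salpeter problem. The closest work is that of
Mehrmann and Poloni \cite{mepo:2012} (see also \cite{polo:2020}), who introduced permuted graph bases
into doubling algorithms and obtained iterates that exist and stay bounded. Their method chooses new
permutations {\em inside\/} a step, and the inverse-free iteration \cite{badg:1997} uses a QR
factorization there, so neither is subject to the breakdowns found here. We know of no published
lower bound on the nullity that holds for all permutations at once.

Several of our tools come from combinatorics. Lemma~\ref{lm:Phi} uses the generating polynomial of
exact matroid intersection \cite{cagm:1992}, and Lemma~\ref{lm:patch} is a patching argument of the
kind used in \cite{bbgs:2011}. Triangle-free graphs with the eigenvalues that we need were first
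constructed by Alon \cite{alon:1994}; we use a later construction due to Kopparty \cite{kopp:2011}.
Theorem~\ref{thm:gap}(a) can be viewed as an extension to arbitrary pencils of the trace argument
showing that those graphs are extremal \cite{krsu:2006}.

Section~\ref{sec:overview} expresses the nullity of $W_i$ through ranks of sets of columns.
Section~\ref{sec:nullity} proves \eqref{eq:d}, apart from a check of small matrices that is left to
appendix~\ref{sec:three}. The Schatten norms are treated in section~\ref{sec:gap} and the hardness
result in section~\ref{sec:NP}. Section~\ref{sec:concl} lists what remains open.

{\bf Notation.}
$\bbD_-$ and $\bbD_+$ are the sets of complex numbers of modulus less than $1$ and greater than $1$.
For a matrix $A$, we write $\cR(A)$ for its column space, $\nul(A)$ for the dimension of its null
space, $\rho(A)$ for its spectral radius, and $A_{(\cK,\cJ)}$ for its submatrix with rows $\cK$ and
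columns $\cJ$. The Schatten norm $\|A\|_{(p)}$ is the $\ell_p$-norm of the singular values, so
$\|A\|_{(\infty)}=\|A\|_2$ is the spectral norm. The coordinate vectors are $\be_j$.

\section{Overview of the $Q$-Doubling Algorithm}\label{sec:overview}

\subsection{The Doubled Pencil}
We identify pencils that differ by a nonsingular factor on the left. By the Weierstrass canonical
form, an $(m,n)$-split pencil can then be written as
\begin{equation}\label{eq:Weier}
\scrA=\diag(\scrM,I_n)Z^{-1},\qquad \scrB=\diag(I_m,\scrN)Z^{-1},\qquad Z=[Z_1,Z_2],
\end{equation}
with $Z_1,Z_2,\scrM,\scrN$ as in \eqref{eq:MN}. It is determined by the $N$-dimensional subspace
\begin{equation}\label{eq:G}
\cG=\left\{\begin{bmatrix}\bx\\\by\end{bmatrix}:\scrA\bx=\scrB\by\right\}=\cR(U),\qquad
U=\begin{bmatrix}Z_1&Z_2\scrN\\Z_1\scrM&Z_2\end{bmatrix}.
\end{equation}
Replacing $\scrM,\scrN$ by $\scrM^2,\scrN^2$ in \eqref{eq:Weier} and \eqref{eq:G} defines the
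{\em doubled pencil\/} $\wtd\scrA-\lambda\wtd\scrB$, together with $\wtd\cG$ and $\wtd U$. In the
coordinates given by $Z$ one reads off that
\begin{equation}\label{eq:compose}
\wtd\scrA\bx=\wtd\scrB\bz\quad\Longleftrightarrow\quad
\scrA\bx=\scrB\by\ \mbox{ and }\ \scrA\by=\scrB\bz\ \mbox{ for some $\by$},
\end{equation}
and that this $\by$ is unique.

A successful step of QDA returns $\scrA_{i+1}=\scrA_{i\bot}\scrA_i$ and
$\scrB_{i+1}=\scrB_{i\bot}\scrB_i$ in SFQ, where $\scrA_{i\bot}\scrB_i=\scrB_{i\bot}\scrA_i$
\cite[section~4.2]{llxl:2026}. So $\scrA_i\bx=\scrB_i\by$ and $\scrA_i\by=\scrB_i\bz$ imply
$\scrA_{i+1}\bx=\scrB_{i+1}\bz$. Comparing dimensions, we see that the step returns the doubled
pencil. The initialization and the updates of $Q_1,Q_2$ only multiply the pencil from the left.
Hence the pencil entering step $i$ is the input doubled $i$ times, whichever permutations were used.

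\subsection{Column Selections}
Label the columns of $[\scrA,\scrB]$ and of $[\wtd\scrA,\wtd\scrB]$ by $\alpha\cup\beta$, where
$\alpha=\{1,\ldots,N\}$ and $\beta=\{N+1,\ldots,2N\}$. For $\cS\subset\alpha\cup\beta$, let $r(\cS)$
and $\wtd r(\cS)$ be the ranks of the columns $\cS$ of these two matrices, and let
$\type(\cS)=|\cS\cap\beta|$. A set $\cS$ of $N$ labels is an {\em old basis\/} if $r(\cS)=N$, a
{\em new basis\/} if $\wtd r(\cS)=N$, and a {\em common basis\/} if it is both.

One can pass between any two old bases by exchanging one column at a time without touching their
intersection. Each exchange changes the type by at most one. It follows that the types of the old
bases are exactly the integers $t$ with
\begin{equation}\label{eq:types}
N-\rank(\scrA)\le t\le\rank(\scrB).
\end{equation}
The same holds for the new bases with $\wtd\scrA,\wtd\scrB$. By \eqref{eq:Weier}, both ranges
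contain $m$.

A pair $(Q_1,Q_2)$ {\em selects\/} the set $\cS$ of type $m$ that consists of the last $n$ columns of
$\scrA Q_1^{\T}$ and the first $m$ columns of $\scrB Q_2^{\T}$. The SFQ for this pair exists if and
only if $\cS$ is an old basis, and it is obtained by multiplying from the left by the inverse of the
matrix of the selected columns, suitably ordered \cite[Theorem~4.1]{llxl:2026}.

\begin{lemma}\label{lm:W}
Let $\scrA_0-\lambda\scrB_0$ be an SFQ of a split pencil, and let its permutations select $\cS$. Then
$\nul(W_0)=\nul(\wtd W_0)=N-\wtd r(\cS)$.
\end{lemma}

\begin{proof}
By \eqref{eq:compose}, $N-\wtd r(\cS)$ is the dimension of the space of triples $(\bx,\by,\bz)$ with
$$
\scrA_0\bx=\scrB_0\by,\qquad\scrA_0\by=\scrB_0\bz,\qquad
Q_1\bx=\begin{bmatrix}0\\\bx'\end{bmatrix},\qquad Q_2\bz=\begin{bmatrix}\bz'\\0\end{bmatrix}
$$
for some $\bx'\in\bbC^n$ and $\bz'\in\bbC^m$. For such vectors $\scrA_0\bx=Q_1\bx$ and
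$\scrB_0\bz=Q_2\bz$. So $\by$ determines $\bx$ and $\bz$, and the only constraints on $\by$ are
$$
[I_m,-Y_0]Q_2\by=0,\qquad[-X_0,I_n]Q_1\by=0.
$$
The first says $\by=Q_2^{\T}\left[\begin{smallmatrix}Y_0\\I\end{smallmatrix}\right]\bw$, and the
second then becomes $W_0\bw=0$. Solving them in the other order gives $\wtd W_0$.
\end{proof}

Thus a breakdown means that the doubled pencil has no SFQ with the current permutations. No
rearrangement of the iteration formulas can cure it.

\begin{definition}\label{dfn:delta}
The {\em unavoidable nullity\/} of an $(m,n)$-split pencil is
$$
\delta=\min\{N-\wtd r(\cS)\,:\,\mbox{$\cS$ is an old basis of type $m$}\}.
$$
We write $\delta_i$ for the unavoidable nullity of the pencil doubled $i$ times, so $\delta_0=\delta$.
\end{definition}

If $\delta_i\ge1$, then no run of QDA completes step $i$, under any rule for choosing and updating
the permutations. If all $\delta_i=0$, then there is a run without breakdown, provided that the
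permutations may be chosen afresh before each step.

We will use three operations on pencils.
\begin{description}
\item[Reversal.] Interchanging $\scrA$ and $\scrB$ interchanges $m$ and $n$, $\scrM$ and $\scrN$, and
$\alpha$ and $\beta$. It preserves $\delta_i$ and $\eta_p$.
\item[Scaling.] Multiplying $\scrA$ by $c>0$ turns $\scrM,\scrN$ into $c\scrM,c^{-1}\scrN$ and
preserves $r$ and $\wtd r$. Multiplying the pencil from the right by a nonsingular diagonal matrix
also preserves $r$ and $\wtd r$.
\item[Direct sums.] The functions $r$ and $\wtd r$ are additive over direct sums. Adding a scalar
pencil with $(\scrA,\scrB)=(0,1)$ or $(1,0)$ increases $m$ or $n$ by one and preserves $\delta_i$ and
$\eta_p$. We call this {\em padding}.
\end{description}

\subsection*{A Special Case}
The pencil $I-\lambda T$ is $(m,n)$-split when $T$ has $m$ eigenvalues in $\bbD_+$ and $n$ in
$\bbD_-$, and its double is $I-\lambda T^2$. A set $\cS$ of size $N$ and type $t$ omits $t$ columns
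$\cK$ of $I$ and includes $t$ columns $\cJ$ of $T$. Then
\begin{equation}\label{eq:matrix-case}
N-r(\cS)=\nul\big(T_{(\cK,\cJ)}\big),\qquad N-\wtd r(\cS)=\nul\big((T^2)_{(\cK,\cJ)}\big).
\end{equation}
In particular, for $m=1$ we have $\delta=1$ if $T$ and $T^2$ have no nonzero entry in a common
position, and $\delta=0$ otherwise.

\section{The Worst-Case Nullity}\label{sec:nullity}

\begin{theorem}\label{thm:nullity}
For all $m,n\ge1$, the maximum of $\delta$ over the complex $(m,n)$-split pencils is the number
$d(m,n)$ in \eqref{eq:d}. It is attained by a pencil with integer entries and
$\rho(\scrM)\rho(\scrN)=0$.
\end{theorem}

In particular, an $(m,n)$-split pencil on which every pair of permutations fails exists if and only
if $m+n\ge4$. By reversal, it suffices to prove the theorem for $m\le n$.

\subsection{Lower Bound}
Each case of \eqref{eq:d} has its own building block of order four.

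\begin{example}\label{eg:22}
Let
\begin{equation}\label{eq:22}
\scrA=\begin{bmatrix}E&0\\-I_2&I_2\end{bmatrix},\qquad
\scrB=\begin{bmatrix}I_2&-I_2\\0&E^{\T}\end{bmatrix},\qquad
E=\begin{bmatrix}0&0\\1&0\end{bmatrix}.
\end{equation}
Then $\det(\scrA-\lambda\scrB)=-\lambda^2$, so the pencil is $(2,2)$-split. Its Jordan chains at $0$
and $\infty$ are given by
\begin{equation}\label{eq:chains}
\begin{aligned}
\scrA\be_3&=\scrB(\be_2+\be_4),&\qquad\scrA(\be_2+\be_4)&=0,\\
\scrB\be_2&=\scrA(\be_1+\be_3),&\qquad\scrB(\be_1+\be_3)&=0.
\end{aligned}
\end{equation}
Hence $\scrM^2=\scrN^2=0$, and $\wtd\scrA\bx=\wtd\scrB\bz$ is equivalent to the four equations
$$
x_1=0,\qquad x_2=x_4,\qquad z_4=0,\qquad z_1=z_3.
$$
Because of the first and the third, every new basis contains column $1$ of $\wtd\scrA$ and column $4$
of $\wtd\scrB$. But $\scrA\be_1=\be_2-\be_3=-\scrB\be_4$, so no old basis contains both labels. There
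is therefore no common basis of any type.

Take the direct sum of $\lfloor m/2\rfloor$ copies and pad it to an $(m,n)$-split pencil. An old basis
of the sum restricts to an old basis of each copy, and each copy contributes at least one to
$N-\wtd r(\cS)$. So $\delta\ge\lfloor m/2\rfloor$.
\end{example}

\begin{example}\label{eg:13}
The matrix in \eqref{eq:Tstar} is $T_\star=\bu\bv^{\T}+\bff\bg^{\T}$, where
\begin{equation}\label{eq:uvfg}
\begin{aligned}
\bu&=[1,1,0,0]^{\T},&\qquad\bv&=[1,0,1,0]^{\T},\\
\bff&=[-1,-1,1,1]^{\T},&\qquad\bg&=[1,-1,1,-1]^{\T}.
\end{aligned}
\end{equation}
Since $\bv^{\T}\bu=1$ and $\bv^{\T}\bff=\bg^{\T}\bu=\bg^{\T}\bff=0$, it has rank $2$, eigenvalues
$1,0,0,0$, and square $\bu\bv^{\T}$.

For $n\ge3m$, let $T$ be the direct sum of $m$ copies of $2T_\star$ and a zero matrix of order $n-3m$.
Then $I-\lambda T$ is $(m,n)$-split with $\rho(\scrN)=0$. A nonsingular submatrix of $T$ of order $m$
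is a direct sum of nonsingular submatrices of the copies, of orders $t_j\in\{0,1,2\}$ with
$\sum_jt_j=m$. If $t_j=1$, the corresponding entry of $T_\star^2$ is zero by \eqref{eq:Tstar}. If
$t_j=2$, the corresponding submatrix of $T_\star^2$ is singular because $T_\star^2$ has rank one. At
least $\lceil m/2\rceil$ of the $t_j$ are nonzero, so $\delta\ge\lceil m/2\rceil$ by
\eqref{eq:matrix-case}.
\end{example}

\subsection{Upper Bound}
The idea is to start from a new basis of type about $m/2$ and to convert it into an old basis of type
$m$ with few exchanges. Put
$$
k_1=\nul(\scrM),\qquad k_2=\nul(\scrM^2)-\nul(\scrM).
$$
These count the Jordan blocks at $0$ of order at least one and at least two. Thus $k_2\le k_1$ and
$k_1+k_2\le m$.

\begin{lemma}\label{lm:exchange}
Let $\cS$ be a new basis of type $t$ of an $(m,n)$-split pencil, with $m,n\ge1$ arbitrary, and let
$\nu=N-r(\cS)$. Then
\begin{enumerate}[{\rm (a)}]
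\item $\nu\le t-k_1$;
\item $\delta\le\max\{\nu,|m-t|\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cI=\cS\cap\alpha$ and $\cJ=\cS\cap\beta$. We first show that
\begin{equation}\label{eq:inherit}
r(\cI)=|\cI|,\qquad r(\cJ)=|\cJ|,\qquad r(\alpha\cup\cJ)=r(\cI\cup\beta)=N.
\end{equation}
The first two equations follow from $\wtd\scrA=\diag(\scrM,I)\scrA$ and
$\wtd\scrB=\diag(I,\scrN)\scrB$. Suppose that $\bw^{\T}$ annihilates the columns $\alpha\cup\cJ$ of
$[\scrA,\scrB]$. By \eqref{eq:Weier}, $\bw^{\T}\scrA=0$ forces the last $n$ entries of $\bw$ to
vanish, and it gives $\bw^{\T}\wtd\scrA=0$ and $\bw^{\T}\wtd\scrB=\bw^{\T}\scrB$. So $\bw^{\T}$
annihilates the columns $\cS$ of $[\wtd\scrA,\wtd\scrB]$, and $\bw=0$. Hence $r(\alpha\cup\cJ)=N$.
Reversal gives $r(\cI\cup\beta)=N$.

(a) Adding the columns $\cJ$ raises the rank of $\cI$ at least as much as that of $\alpha$. So
$$
r(\cS)-(N-t)\ge r(\alpha\cup\cJ)-r(\alpha)=k_1.
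$$

(b) For any set $\cS'$ we have $\wtd r(\cS')\ge|\cS'\cap\cS|$. It is therefore enough to find an old
basis of type $m$ with at most $\max\{\nu,|m-t|\}$ elements outside $\cS$. By reversal we may assume
$t\le m$. Using \eqref{eq:inherit}, extend $\cJ$ to a set $\cS_0\subset\cS$ with
$r(\cS_0)=|\cS_0|=N-\nu$. Its columns in $[\scrA,\scrB]$ have the same span as those of $\cS$. By
\eqref{eq:inherit} again, $\cS_0$ can be completed to an old basis with $\nu$ elements of $\alpha$,
and also with $\nu$ elements of $\beta$. The two completions have types $t$ and $t+\nu$. Exchanging
columns between them produces old bases that contain $\cS_0$ and have every type from $t$ to $t+\nu$.
This settles the case $m\le t+\nu$.

If $m>t+\nu$, start from the completion of type $t+\nu$. As long as the type is less than
$m\le\rank(\scrB)$, some column of $\scrB$ is outside the span of the selected columns of $\scrB$,
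and it can replace a selected column of $\scrA$. After $m-t-\nu$ such exchanges we have an old basis
of type $m$ with at most $m-t$ elements outside $\cS$.
\end{proof}

The next lemma accounts for the condition $\max\{m,n\}\ge3k$ in \eqref{eq:d}.

\begin{lemma}\label{lm:rigid}
Let $m=2h-1$, and let $T\in\bbC^{N\times N}$ have $m$ eigenvalues in $\bbD_+$ and the others in
$\bbD_-$. Suppose that $T_{(\cK,\cJ)}=0$ whenever $(T^2)_{(\cK,\cJ)}$ is nonsingular of order $h$.
Then $N\ge4m$.
\end{lemma}

\begin{proof}
The case $h=1$ is treated in appendix~\ref{sec:three}. Let $h\ge2$. Every power of $T$ has rank at
least $m\ge h$. Suppose that row $i$ and column $j$ of $T^2$ are both nonzero. Either
$(T^2)_{(i,j)}\ne0$, or a nonzero entry of that row and a nonzero entry of that column determine a
nonsingular $2\times2$ submatrix containing position $(i,j)$. A nonsingular submatrix can be enlarged
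to any order up to the rank. So $(i,j)$ lies in a nonsingular submatrix of $T^2$ of order $h$, and
$T_{(i,j)}=0$.

Let $P$ and $R$ be the diagonal projectors onto the indices of the nonzero rows and of the nonzero
columns of $T^2$, respectively. We have shown that
$$
T^2=PT^2=T^2R,\qquad PTR=0.
$$
Hence $PT=PT(I-R)$ and $TR=(I-P)TR$, and we obtain
\begin{align*}
T^4&=T^2\,[RP]\,T^2,& T^3&=PT\,[(I-R)P]\,T^2,\\
T^3&=T^2\,[R(I-P)]\,TR,& T^2&=PT\,[(I-R)(I-P)]\,TR.
\end{align*}
Each of the four diagonal projectors in brackets thus has rank at least $m$. They add up to $I_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nullity}]
Let $m\le n$. Examples~\ref{eg:22} and~\ref{eg:13} give the lower bound. For the upper bound, take
$$
t=\max\big\{k_1+k_2,\lceil(m+k_1)/2\rceil\big\}.
$$
Since $N-\rank(\wtd\scrA)=k_1+k_2\le t\le m$, there is a new basis of type $t$ by \eqref{eq:types}.
Lemma~\ref{lm:exchange} gives
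$$
\delta\le\max\{t-k_1,m-t\}\le\max\big\{k_2,\lceil(m-k_1)/2\rceil\big\}.
$$
Here $k_2\le\lfloor m/2\rfloor$. So $\delta\le\lceil m/2\rceil$ always, and
$\delta\le\lfloor m/2\rfloor$ unless $m$ is odd and $k_1=0$.

It remains to show that $m=2h-1$, $k_1=0$, and $\delta=h$ together imply $n\ge3m$. Now $\scrA$ is
nonsingular, so the pencil is $I-\lambda T$ with $T=\scrA^{-1}\scrB$. By \eqref{eq:matrix-case}, a
nonsingular $(T^2)_{(\cK,\cJ)}$ of order $h$ is a new basis of type $h$ with
$\nu=\nul(T_{(\cK,\cJ)})$. Lemma~\ref{lm:exchange}(b) gives $h\le\max\{\nu,h-1\}$, so
$T_{(\cK,\cJ)}=0$. Lemma~\ref{lm:rigid} yields $N\ge4m$.
\end{proof}

\begin{remark}\label{rk:swaps}
Suppose that a variant of QDA is allowed to change its permutations inside a step, from an old basis
$\cS$ to a new basis $\cS'$, both of type $m$. Since $\wtd r(\cS)\ge|\cS\cap\cS'|$, it must exchange
at least $\delta$ columns. In Example~\ref{eg:13} it must exchange at least $m$ columns. Indeed,
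$\cS'$ has type one on each copy of $T_\star$, and so differs from $\cS$ on each copy. Thus no bounded
number of exchanges per step suffices.
\end{remark}

\begin{remark}\label{rk:Cayley}
The pencil \eqref{eq:22} is real symplectic. Also, every split pencil arises in the eigenvalue
application of \cite[section~8]{llxl:2026}: for $\gamma<0$ and
$H=\gamma(\scrB-\scrA)^{-1}(\scrA+\scrB)$, it equals $(H-\gamma I)-\lambda(H+\gamma I)$ up to a
left factor. In Example~\ref{eg:22} the eigenvalues of $H$ are $\pm\gamma$. So the breakdown occurs
at the parameter that gives the best asymptotic rate.
\end{remark}

\subsection{Nearby Pencils}

\begin{theorem}\label{thm:nearby}
Let $\scrA-\lambda\scrB$ be split with $\delta\ge1$. There are $c,\epsilon_0>0$, depending on the
pencil, with the following property. If $0<\epsilon\le\epsilon_0$ and
$\|[\scrA'-\scrA,\scrB'-\scrB]\|_2\le\epsilon$, then for every SFQ $\scrA_0'-\lambda\scrB_0'$ of
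$\scrA'-\lambda\scrB'$, either $\|[\scrA_0',\scrB_0']\|_2\ge c/\epsilon$, or the matrix $W_0'$ of its
first step has at least $\delta$ singular values that do not exceed $\epsilon/c$.
\end{theorem}

\begin{proof}
There are finitely many pairs of permutations, so we may fix one. Let $G$ and $G'$ be the matrices of
the selected columns of the two pencils, so that $[\scrA_0',\scrB_0']=(G')^{-1}[\scrA',\scrB']$. Let
$\sigma>0$ be the $N$th singular value of $[\scrA,\scrB]$. If $G$ is singular, then
$\|(G')^{-1}\|_2\ge1/\epsilon$, and hence
$\|[\scrA_0',\scrB_0']\|_2\ge(\sigma-\epsilon)/\epsilon$. If $G$ is nonsingular, then $W_0'$ is a
smooth function of the data near $[\scrA,\scrB]$. So $W_0'=W_0+O(\epsilon)$, where
$\nul(W_0)\ge\delta$.
\end{proof}

\section{Gaps Measured in Schatten Norms}\label{sec:gap}
By Theorem~\ref{thm:nullity}, a small value of $\rho(\scrM)\rho(\scrN)$ gives no protection against
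breakdown. A small value of a norm does give some, and how much depends on the norm.

\begin{theorem}\label{thm:gap}
Let $\scrA-\lambda\scrB$ be $(m,n)$-split.
\begin{enumerate}[{\rm (a)}]
\item If $\eta_3\le1/4$, then $\delta_i=0$ for all $i\ge0$.
\item If $\eta_\infty\le1/4$, or if the pencil has no Jordan block of order greater than one at $0$
or at $\infty$, then $\delta_i\le1$ for all $i\ge0$.
\end{enumerate}
\end{theorem}

The constants depend neither on the dimensions nor on the angle between the two eigenspaces.
Since $\eta_3\le\eta_p$ for $p\le3$, item (a) holds for those $p$ as well. The next theorem shows that
it fails for every larger $p$, with any constant.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}[{\rm (a)}]
\item For every $3<p\le\infty$ and $\epsilon>0$, there are $n$ and a real symmetric $T$ such that
$I-\lambda T$ is $(1,n)$-split, $\eta_p<\epsilon$, and $\delta=1$.
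\item Let $\max\{m,n\}\ge4$ and $i\ge0$. There is a complex $(m,n)$-split pencil, with $Z$ unitary
and $\scrM,\scrN$ diagonal, such that $\eta_\infty^{2^i}\le7\max\{m,n\}^{-1/3}$ and $\delta_i=1$.
\end{enumerate}
\end{theorem}

Let $\theta(m,n)$ be the infimum of $\eta_\infty$ over the $(m,n)$-split pencils with $\delta\ge1$.
Since $\eta_3\le(mn)^{1/3}\eta_\infty$, the two theorems give
\begin{equation}\label{eq:theta}
\tfrac14(mn)^{-1/3}\le\theta(m,n)\le7\max\{m,n\}^{-1/3}\qquad\mbox{for $\max\{m,n\}\ge4$}.
\end{equation}
For bounded $\min\{m,n\}$, both sides have order $N^{-1/3}$.

\subsection{Two Lemmas}
Let $\Gamma=Z_1^{\HH}Z_2$, so that $\|\Gamma\|_2\le1$. For $z\ne0$ define
\begin{equation}\label{eq:Phi}
\Phi(z)=\det\begin{bmatrix}
I_m+z(\scrM^2)^{\HH}\scrM&\Gamma\scrN+z(\scrM^2)^{\HH}\Gamma\\[2pt]
\Gamma^{\HH}\scrM+z^{-1}(\scrN^2)^{\HH}\Gamma^{\HH}&I_n+z^{-1}(\scrN^2)^{\HH}\scrN
\end{bmatrix}.
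\end{equation}

\begin{lemma}\label{lm:Phi}
There are constants $c_{\cS}$ such that $\Phi(z)=\sum_{\cS}c_{\cS}\,z^{m-\type(\cS)}$, where the sum
is over the common bases.
\end{lemma}

\begin{proof}
Let $|\cS|=N$, and let $U_{\cS^c}$ consist of the rows of $U$ outside $\cS$. The set $\cS$ is an old
basis if and only if no nonzero vector of $\cG$ vanishes outside $\cS$, that is, if and only if
$\det U_{\cS^c}\ne0$. The same holds for new bases and $\wtd U$. By the Cauchy--Binet formula,
$$
\det\big(\wtd U^{\HH}\diag(I_N,zI_N)U\big)
=\sum_{|\cS|=N}\overline{\det\wtd U_{\cS^c}}\,\det U_{\cS^c}\;z^{N-\type(\cS)}.
$$
Dividing the last $n$ rows of the matrix on the left by $z$ gives the matrix in \eqref{eq:Phi}.
\end{proof}

\begin{lemma}\label{lm:patch}
If an $(m,n)$-split pencil has a common basis of type at most $m$ and one of type at least $m$, then
$\delta\le1$.
\end{lemma}

\begin{proof}
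We may assume that no common basis has type $m$. Choose common bases $\cS,\cS'$ with
$\type(\cS)<m<\type(\cS')$ and $h=|\cS\setminus\cS'|$ minimal. No third common basis lies between
$\cS\cap\cS'$ and $\cS\cup\cS'$, since it could replace one of the two and reduce $h$.

Expand the columns $\cS'\setminus\cS$ of $[\scrA,\scrB]$ in the basis $\cS$, and let $G$ be the
$h\times h$ matrix of the coefficients of the columns $\cS\setminus\cS'$. Define $\wtd G$ in the same
way from $[\wtd\scrA,\wtd\scrB]$. For $\cK\subset\cS\setminus\cS'$ and $\cL\subset\cS'\setminus\cS$,
the columns $(\cS\setminus\cK)\cup\cL$ are independent in both matrices if and only if
$G_{(\cK,\cL)}$ and $\wtd G_{(\cK,\cL)}$ have full column rank. In particular $G$ and $\wtd G$ are
nonsingular.

For $a\in\cS\setminus\cS'$ and $b\in\cS'\setminus\cS$, draw an arc $a\to b$ if $G_{(a,b)}\ne0$ and an
arc $b\to a$ if $\wtd G_{(a,b)}\ne0$. Every vertex has an outgoing arc, so there is a shortest cycle
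$$
a_1\to b_1\to a_2\to\cdots\to a_g\to b_g\to a_1.
$$
No other arcs join its vertices. The submatrices of $G$ and $\wtd G$ on these vertices therefore have
exactly one nonzero entry in each row and column, and they yield a common basis. Hence $g=h$.

For $0\le j<h$, let $\cS_j=(\cS\setminus\{a_1,\ldots,a_{j+1}\})\cup\{b_1,\ldots,b_j\}$. Column
$b_\ell$ has its only nonzero entry in row $a_\ell$ of $G$ and in row $a_{\ell+1}$ of $\wtd G$. So
$r(\cS_j)=\wtd r(\cS_j)=|\cS_j|=N-1$. The types of consecutive $\cS_j$ differ by at most one, and
$\type(\cS_0)<m\le\type(\cS_{h-1})$. Thus some $\cS_j$ has type $m$. Complete it to a new basis. This
basis has type $m$ or $m+1$ and has $\nu\le1$, so Lemma~\ref{lm:exchange}(b) gives $\delta\le1$.
\end{proof}

\subsection{Sufficient Conditions}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Each hypothesis passes to the doubled pencil, so it suffices to bound $\delta$.

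(a) By scaling we may assume $\|\scrM\|_{(3)}\le1/2$ and $\|\scrN\|_{(3)}\le1/2$. Let $|z|=1$, and
write the matrix in \eqref{eq:Phi} as $\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$.
H\"older's inequality for Schatten norms gives
$$
\|A-I\|_{(1)}\le\tfrac18,\qquad\|D-I\|_{(1)}\le\tfrac18,\qquad
\|D^{-1}-I\|_{(1)}\le\|D^{-1}\|_2\|D-I\|_{(1)}\le\tfrac17.
$$
Also $\|B\|_2\le3/4$ and $\|C\|_2\le3/4$. In the expansion
\begin{align*}
BC-\Gamma\scrN\Gamma^{\HH}\scrM
={}&z^{-1}\Gamma\scrN(\scrN^2)^{\HH}\Gamma^{\HH}+z(\scrM^2)^{\HH}\Gamma\Gamma^{\HH}\scrM\\
&+(\scrM^2)^{\HH}\Gamma(\scrN^2)^{\HH}\Gamma^{\HH},
\end{align*}
the three terms on the right have Schatten $1$-norms at most $1/8$, $1/8$, and $1/16$. The term
$\Gamma\scrN\Gamma^{\HH}\scrM$ need not be small in this norm, but it does not depend on $z$. So we
put $H_0=I-\Gamma\scrN\Gamma^{\HH}\scrM$, which satisfies $\|H_0^{-1}\|_2\le4/3$, and obtain
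$$
A-BD^{-1}C=H_0+\Delta,\qquad
\|\Delta\|_{(1)}\le\frac18+\frac5{16}+\frac9{16}\cdot\frac17=\frac{29}{56}.
$$
Therefore
$$
\frac{\Phi(z)}{\det H_0}=\det(D)\,\det(I+H_0^{-1}\Delta)=\prod_{j=1}^N(1+\xi_j),
$$
where the $\xi_j$ are the eigenvalues of $D-I$ and of $H_0^{-1}\Delta$. The sum of the moduli of the
eigenvalues of a matrix is at most its Schatten $1$-norm, so
$$
\sum_j|\xi_j|\le\frac18+\frac43\cdot\frac{29}{56}=\frac{137}{168}<1.
$$
Since $|\arg(1+\xi)|\le\arcsin|\xi|\le\frac\pi2|\xi|$ for $|\xi|<1$, the quotient $\Phi(z)/\det H_0$
has positive real part on the unit circle. Its mean over the circle is nonzero, so $\Phi$ has a
nonzero constant term. By Lemma~\ref{lm:Phi} there is a common basis of type $m$.

(b) Suppose $\eta_\infty\le1/4$, and scale so that $\|\scrM\|_2\le1/2$ and $\|\scrN\|_2\le1/2$. The
matrix in \eqref{eq:Phi} is $I+\Theta(z)$ with $\Theta(z)=\Sigma D_0+D_1\Sigma+D_1D_0$, where
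$$
\Sigma=\begin{bmatrix}0&\Gamma\\\Gamma^{\HH}&0\end{bmatrix},\quad D_0=\diag(\scrM,\scrN),\quad
D_1=\diag\big(z(\scrM^2)^{\HH},z^{-1}(\scrN^2)^{\HH}\big).
$$
On the unit circle $\|\Theta(z)\|_2\le\frac12+\frac14+\frac18<1$, so $\det(I+s\Theta(z))\ne0$ for
$0\le s\le1$. Hence $\Phi$ does not vanish on the circle and has winding number zero. If all common
bases had type less than $m$, then $\Phi$ would be a polynomial with a root at $0$, and its winding
number would be positive. If all had type greater than $m$, the winding number would be negative.
So Lemma~\ref{lm:patch} applies.

Under the other hypothesis, $k_2=0$. Then there is a new basis of type $k_1\le m$, and it is a common
basis by Lemma~\ref{lm:exchange}(a). Reversal gives a common basis of type at least $m$, and
Lemma~\ref{lm:patch} applies again.
\end{proof}

\subsection{Examples from Triangle-Free Graphs}
Let $A$ be the adjacency matrix of a triangle-free graph on $N$ vertices. Adjacent vertices have no
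common neighbor, so $A$ and $A^2$ have no nonzero entry in a common position. Suppose that the
eigenvalues $\lambda_0,\ldots,\lambda_{N-1}$ of $A$ satisfy $\lambda_0>\max_{j\ge1}|\lambda_j|$.
Choose $c>0$ such that $c\lambda_0>1>c\max_{j\ge1}|\lambda_j|$, and let $T=cA$. Then $I-\lambda T$ is
$(1,N-1)$-split, with $\scrM=1/(c\lambda_0)$ and $\scrN=c\diag(\lambda_1,\ldots,\lambda_{N-1})$. Hence
\begin{equation}\label{eq:graph}
\delta=1,\qquad\eta_p=\frac{\|(\lambda_1,\ldots,\lambda_{N-1})\|_{\ell_p}}{\lambda_0}.
\end{equation}

\begin{example}\label{eg:C5}
The pentagon has eigenvalues $2$ and $(-1\pm\sqrt5)/2$, each of the last two being double. This gives
$\eta_\infty=(1+\sqrt5)/4<0.81$ and $\eta_3=(\sqrt5/2)^{1/3}<1.04$. The two eigenspaces are
orthogonal. The first is spanned by the vector of all ones, so the wanted $X$ has all entries equal to
$1$ for every $Q_1$. Nevertheless QDA cannot take its first step.
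\end{example}

The following construction is Kopparty's \cite{kopp:2011}. We include its short proof.

\begin{lemma}\label{lm:graph}
Let $q\ge8$ be a power of $2$. There is a triangle-free graph on $q^3$ vertices with
$\lambda_0=q(q-1)/2$ and $|\lambda_j|\le3q/2$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Let $\Tr:\bbF_q\to\bbF_2$ be the trace. Join two points of $\bbF_q^3$ if their difference is one of
the $q(q-1)/2$ distinct vectors $x\,(y,y^2,y^3)$ with $\Tr x=1$ and $y\ne0$. A triangle would give
three such vectors with sum zero. Up to three vectors $(y,y^2,y^3)$ with distinct nonzero $y$ are
linearly independent. Grouping equal values of $y$ therefore gives $x_1+x_2+x_3=0$, which is
impossible because this sum has trace $1$.

The eigenvectors are the additive characters, indexed by $a\in\bbF_q^3$. With
$f_a(y)=a_1y+a_2y^2+a_3y^3$, the eigenvalue for $a$ is
\begin{multline*}
\sum_{y\ne0}\sum_{x\in\bbF_q}\frac{1-(-1)^{\Tr x}}2\,(-1)^{\Tr(xf_a(y))}\\
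=\frac q2\Big(\#\{y\ne0:f_a(y)=0\}-\#\{y\ne0:f_a(y)=1\}\Big).
\end{multline*}
For $a=0$ this is $q(q-1)/2$. For $a\ne0$ both counts are at most $3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) By \eqref{eq:graph}, the graphs of Lemma~\ref{lm:graph} give $\delta=1$ and
$\eta_p\le3q^{3/p}/(q-1)$. This tends to zero as $q\to\infty$ when $p>3$.

(b) By reversal assume $m\le n$. If $n\ge511$, choose a power $q\ge8$ of $2$ with $q^3\le n+1<8q^3$.
Then the graph of Lemma~\ref{lm:graph} gives
$$
\eta_\infty\le\frac3{q-1}\le\frac{24}{7q}<7n^{-1/3}.
$$
If $4\le n<511$, the pentagon gives $\eta_\infty<7/8<7n^{-1/3}$. In either case, replace $T$ by a
normal $2^i$th root of $T$, and pad the pencil to an $(m,n)$-split one.
\end{proof}

\begin{remark}\label{rk:constants}
The constants in Theorem~\ref{thm:gap} are within a factor of about four of the best possible. By
Example~\ref{eg:C5}, the constant in item (a) cannot be raised to $1.04$. The constant in item (b)
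cannot exceed $1$. To see this, multiply \eqref{eq:22} from the right by
$\diag(\epsilon^{-1},1,1,\epsilon^{-1})$. The chains \eqref{eq:chains} become
$\be_3\mapsto\be_2+\epsilon\be_4\mapsto0$ and $\be_2\mapsto\epsilon\be_1+\be_3\mapsto0$. The direct
sums in Example~\ref{eg:22} then have $\eta_\infty=1+\epsilon^2$ and still have
$\delta\ge\lfloor\min\{m,n\}/2\rfloor$.
\end{remark}

\section{Choosing Fixed Permutations}\label{sec:NP}
The convergence theorems of \cite{llxl:2026} are stated for SDASFQ \cite[Algorithm~4.1]{llxl:2026},
the iteration in which $Q_1$ and $Q_2$ stay fixed. An extension of Example~\ref{eg:13} shows that it
is hard to tell whether their hypothesis of no breakdown can be met.

\begin{theorem}\label{thm:NP}
Given an integer pencil and $m$, it is NP-complete to decide whether there are permutation matrices
$Q_1,Q_2$ for which the SFQ exists and SDASFQ completes two steps. It is NP-hard to decide whether
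there are such matrices for which SDASFQ never breaks down. Both hardness statements hold for
$(m,n)$-split pencils whose only eigenvalues are $1/2$ and $\infty$.
\end{theorem}

\begin{proof}
Two steps can be checked in rational arithmetic in polynomial time, so the first problem is in NP.
We reduce from three-dimensional matching, which is NP-complete \cite{karp:1972}: given $s$ triples
in $\{1,\ldots,m\}^3$, decide whether $m$ of them take every value exactly once in each coordinate.
We may assume that every value occurs in every coordinate.

Number the coordinates $0,1,2$. Let row $j$ of $U_\ell\in\{0,1\}^{s\times m}$ be $\be_a^{\T}$, where
$a$ is coordinate $\ell$ of triple $j$. A list of $m$ triples is a matching if and only if it selects
a nonsingular submatrix from each of $U_0,U_1,U_2$. Form $V$ from $m$ columns of $I_s$ so that
$V^{\T}U_0=I_m$, and let $C_\ell=U_\ell V^{\T}$. Then $C_0$ is idempotent of rank $m$.

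Append a fifth entry $0$ to each vector in \eqref{eq:uvfg}, and define the matrix of order $5s$
$$
T=\bu\bv^{\T}\otimes C_0+\bff\bg^{\T}\otimes(C_0-C_1)+\bff\be_5^{\T}\otimes(C_0-C_2)
+\be_5\bg^{\T}\otimes I_s.
$$
The only nonzero inner products of $\bv,\bg,\be_5$ with $\bu,\bff,\be_5$ are
$\bv^{\T}\bu=\be_5^{\T}\be_5=1$. Hence
$$
T^2=\bu\bv^{\T}\otimes C_0+\bff\bg^{\T}\otimes(C_0-C_2),\qquad
T^j=\bu\bv^{\T}\otimes C_0\quad\mbox{for $j\ge3$}.
$$
So $I-2\lambda T$ has $m$ eigenvalues equal to $1/2$, and the others are infinite. By
Lemma~\ref{lm:W} and \eqref{eq:matrix-case}, two steps are possible if and only if there are sets
$\cK,\cJ$ of size $m$ that select nonsingular submatrices from all of $T$, $T^2$, and $T^4$. All
later steps are then possible too.

The condition on $T^4$ confines $\cK$ to block rows $1,2$ and $\cJ$ to block columns $1,3$. In each of
these four block positions, $T$, $T^2$, and $T^4$ equal $C_1$, $C_2$, and $C_0$, respectively. The
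three selected submatrices are therefore $(U_\ell)_{(\cK',:)}(V_{(\cJ',:)})^{\T}$, where $\cK'$ and
$\cJ'$ list the positions of the selected indices within their blocks. Since $\cJ'$ can be chosen to
make $V_{(\cJ',:)}$ nonsingular, suitable $\cK,\cJ$ exist if and only if there is a matching.
\end{proof}

\section{Conclusions}\label{sec:concl}
Every split pencil has a $Q$-standard form, and so does its double, but the two need not share a pair
of permutations. We have determined the worst case of the resulting rank loss for all $m$ and $n$. It
is about half of $\min\{m,n\}$, and a gap between the eigenvalue moduli does not reduce it. A gap
$\eta_\infty\le1/4$ reduces it to at most one, and a gap $\eta_3\le1/4$ removes it; the exponent $3$
cannot be increased. A version of QDA that works on every split pencil without further transformation
must therefore change $Q_1$ and $Q_2$ inside a step, by an unbounded number of exchanges, or use
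matrices other than permutations.

Two questions are left open. The bounds \eqref{eq:theta} do not determine the order of $\theta(m,n)$
when both $m$ and $n$ grow. We also have not determined the best constants in
Theorem~\ref{thm:gap}, which lie in $[1/4,1.04]$ for item (a) and in $[1/4,1]$ for item (b).

\appendix

\section{Matrices of Order at Most Three}\label{sec:three}
We prove Lemma~\ref{lm:rigid} for $h=m=1$. Suppose that $T=[t_{ij}]$ has order at most three, that
exactly one of its eigenvalues is in $\bbD_+$ and the others are in $\bbD_-$, and that
\begin{equation}\label{eq:disjoint}
t_{ij}\,(T^2)_{(i,j)}=0\qquad\mbox{for all $i,j$}.
\end{equation}
If $T$ is reducible, permute it to block triangular form. The diagonal block that carries the
eigenvalue in $\bbD_+$ has the same properties, so we may assume that $T$ is irreducible. Order one is
impossible, since \eqref{eq:disjoint} would give $t_{11}^3=0$.

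If all off-diagonal entries of $T$ are nonzero, then $T^2$ is diagonal by \eqref{eq:disjoint}. As it
commutes with $T$, it is a multiple of $I$. All eigenvalues of $T$ then have the same modulus, a
contradiction. This covers order two.

In the remaining case the order is three and, after renumbering, $t_{13}=0$. Irreducibility forces
$t_{12}t_{23}\ne0$. By \eqref{eq:disjoint}, the entries
$$
(T^2)_{(1,2)}=t_{12}(t_{11}+t_{22}),\qquad(T^2)_{(2,3)}=t_{23}(t_{22}+t_{33})
$$
vanish. So $t_{11}=-t_{22}=t_{33}=:\mu$.

If $t_{31}\ne0$, then $(T^2)_{(2,1)}=t_{23}t_{31}$ and $(T^2)_{(3,2)}=t_{31}t_{12}$ are nonzero, so
$t_{21}=t_{32}=0$. Now $(T^2)_{(1,1)}=\mu^2$, and \eqref{eq:disjoint} gives $\mu=0$. Thus $T^3$ is a
multiple of $I$, and again all eigenvalues have the same modulus.

If $t_{31}=0$, then $T$ is tridiagonal, and
$$
(T^2)_{(1,1)}-(T^2)_{(2,2)}+(T^2)_{(3,3)}=\mu^2.
$$
If $\mu$ were nonzero, all three terms on the left would vanish by \eqref{eq:disjoint}. So $\mu=0$,
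and $T$ is similar to $-T$ through $\diag(1,-1,1)$. Its eigenvalues in $\bbD_+$ then come in pairs,
which is the final contradiction. \qed

\end{document}
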